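# Noise Thresholds for the Identification of Matrix Joint Block Diagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The blind joint block diagonalization problem (BJBDP) asks for a block structure that is common to $m$ matrices and hidden by an unknown congruence. Known guarantees are perturbative and do not say how much noise can be tolerated. We study this question for large symmetric Gaussian blocks and Gaussian noise, when the blocks carry a fixed fraction $\lambda$ of the energy. For an orthogonal diagonalizer the threshold is $m\lambda^2=1$. Above it, a spectral method finds the number of blocks exactly and estimates the block projectors with squared cosine $1-1/(m\lambda^2)$. Below it, no method can locate two equal blocks or reliably tell them from one block. For an arbitrary diagonalizer, however ill conditioned, we obtain a nonvanishing correlation with the blocks when $m\lambda^2>1+2/m$. In particular, three matrices tolerate a constant noise level.

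## 1 Introduction

Joint block diagonalization is the algebraic step of independent subspace analysis (ISA) [Th06]. Cai and Li [CL21] asked when, and by which method, its solution can be identified from noisy data. They gave a method that succeeds when the noise is small enough. This paper locates the noise level at which identification stops being possible.

### 1.1 Problem Statement

A $\mathrm{GOE}(n)$ matrix is a symmetric $n\times n$ matrix with independent centered Gaussian entries, of variance $1/n$ above the diagonal and $2/n$ on it.

**Definition 1.** Fix $m\ge2$, $\lambda\in(0,1)$, and positive rationals $\pi_1,\dots,\pi_\ell$ with sum $1$ and common denominator $p_0$. Let $p=Np_0$ with $N\to\infty$, and let $\tau_p=(p_1,\dots,p_\ell)$ with $p_a=\pi_ap$. The data are
$$C_i=AM_iA^\top,\qquad M_i=\sqrt\lambda\,\operatorname{diag}(\Sigma_i^{(1)},\dots,\Sigma_i^{(\ell)})+\sqrt{1-\lambda}\,E_i,\qquad 1\le i\le m. \tag{1.1}$$
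Here $\Sigma_i^{(a)}\sim\mathrm{GOE}(p_a)$ and $E_i\sim\mathrm{GOE}(p)$ are independent, and $A$ is nonsingular. All of $A,\ell,\tau_p,\lambda$ are unknown.

The normalization gives all blocks the same energy per coordinate, so they cannot be separated by magnitude.

Let $P_a$ be the coordinate projector of block $a$, and let $\mathscr X$ be the space of traceless linear combinations of the $P_a$. It has dimension $\ell-1$ and determines the blocks. At a constant noise level we measure partial recovery by canonical angles.

**Definition 2.** The *overlap* $\operatorname{ov}(\mathscr Y)$ of a space $\mathscr Y$ of $p\times p$ matrices is the minimum, over unit $X\in\mathscr X$, of the squared norm of the projection of $X$ onto $A^\top\mathscr YA$. A method *weakly identifies the blocks* if, with probability tending to one, its output $\mathscr Y$ has bounded dimension and overlap bounded away from zero.

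### 1.2 The Case of ISA

Let $\mathbf x=A\mathbf s$, where $\mathbf s$ consists of $\ell$ independent groups. A sample covariance matrix of $\mathbf x$ equals $A(\Sigma+E)A^\top$, with $\Sigma$ block diagonal and $E$ the sampling error of the sources. The noise therefore sits inside the congruence. It does not vanish when the sample size is proportional to $p$. Model (1.1) is a Gaussian idealization of this situation, and an orthogonal $A$ corresponds to whitened data. If $A^\top YA$ is correlated with $\mathscr X$, then $\mathbf x^\top Y\mathbf x$ estimates a contrast between the energies of the groups.

### 1.3 Earlier Work and Contribution

Maehara and Murota [MM11] obtain the blocks from an approximate commutant. Cai and Liu [CL17] extend this to non-orthogonal diagonalizers, and Cai and Li [CL21] add an identification theorem. For orthogonal $A$ and blocks of bounded norm, the hypothesis of [CL21, Theorem 2.8] requires noise of spectral norm $O(1/p)$. Perturbation bounds for general vector space decompositions appear in [CGKMS23], and a recent optimization method in [LLWZ26]. To our knowledge, no sharp statistical threshold for the BJBDP has been published.

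We prove that $m\lambda^2=1$ is the threshold for orthogonal $A$ (Theorems 2.1 and 2.2). We also prove that an arbitrary $A$ raises it by a factor of at most $1+2/m$ (Theorem 2.3).

The first threshold has the form of the Kesten–Stigum threshold of the stochastic block model [DKMZ11, Ma14, MNS15], with $m$ in place of the mean degree. Here, however, there is no graph and no distinguished basis, and the unknown has order $p^2$ parameters.

Several ideas are borrowed.

- Our operator $H(t)$ is a matrix analogue of the Bethe Hessian [SKZ14, SZ24]. The choice of $t$ as a zero of an eigenvalue follows [DCT19].
- Lemma 5.1 uses the polynomial method of [CGTV24]. It is a Gaussian statement of the type conjectured for Haar unitaries in [HJK26].
- The converse meets a log-gas like that of [AMMPV04] and treats it by loop equations [Jo98].
- The correction of an approximate scaling through a spectral gap follows [KLR19]; see also [FORW21]. Planar elements are used as in [GJS10].

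The main new tools are the factorization (6.1) and the explicit scaling (6.3) of a semicircular family.

Section 2 states the results, Section 3 illustrates them, and Section 4 concludes. The proofs are in the appendix.

**Notation.** Matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)/p$, with norm $\|\cdot\|_2$. The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. The trace of an operator acting on matrices is $\operatorname{Tr}$. The min–max eigenvalues of a self-adjoint $H$ are $\mu_1(H)\le\mu_2(H)\le\cdots$. Constants $c,C>0$ do not depend on $p$ or $A$. "W.h.p." means with probability tending to one.

## 2 Main Results

### 2.1 Identification with an Orthogonal Diagonalizer

Define a self-adjoint operator on $\mathbb R^{p\times p}$ by
$$H(t)Y=(1-t^2)(1-mt^2)Y+\sum_{i=1}^m\Big[t^2(C_i^2Y+YC_i^2)-t(1+t^2)C_iYC_i\Big].$$
At $t=1$ its quadratic form is $\sum_i\|C_iY-YC_i\|_2^2$. This is the form used in [MM11] and, on symmetric $Y$, in [CL21]. We take $t<1/\sqrt m$ instead.

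**Algorithm 1.** Input: $C_1,\dots,C_m$ and $t_0<1/\sqrt m$.

1. Let $\hat\ell$ be the number of negative eigenvalues of $H(t_0)$. Stop if $\hat\ell\le1$.
2. Find by bisection a zero $\hat t\in(0,t_0)$ of $t\mapsto\mu_{\hat\ell}(H(t))$, and set $\hat\lambda=1/(m\hat t)$.
3. Return the span $\mathscr Y$ of the eigenvectors of $H(\hat t)$ for $\mu_2,\dots,\mu_{\hat\ell}$.

**Theorem 2.1.** *Let $A$ be orthogonal and $m\lambda^2>1$. Fix any $t_0\in(1/(m\lambda),1/\sqrt m)$.*

**(I)** *W.h.p. $\hat\ell=\ell$.*

**(II)** *If $\ell\ge2$, then in probability $\hat\lambda\to\lambda$, and each canonical angle $\theta$ between $A^\top\mathscr YA$ and $\mathscr X$ satisfies*
$$\cos^2\theta\to1-\frac1{m\lambda^2}.$$

**Remark 1.** The output can be rounded to subspaces. Take $A=I$, and let $Y$ be a symmetric unit matrix with $\langle Y,X\rangle\ge c$ for some $X\in\mathscr X$. Choose $u$ uniformly in $[-R,R]$. Truncating a number $y$ to $[-R,R]$ changes it by at most $y^2/(4R)$. Hence the spectral projector $\mathbf 1(Y>u)$ has expected inner product with $X$ at least $(c-\|X\|/(4R))/(2R)$, a positive constant for large fixed $R$.

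### 2.2 Non-identifiability below the Threshold

A blind method must handle two equal blocks. So the next theorem shows that the threshold in Theorem 2.1 cannot be lowered, even with unlimited computation.

**Theorem 2.2.** *Let $A$ be Haar orthogonal, $\tau_p=(p/2,p/2)$ and $m\lambda^2<1$.*

**(I)** *Every estimator $\mathscr Y$ of bounded dimension satisfies $\mathbb E\operatorname{ov}(\mathscr Y)\to0$.*

**(II)** *No estimator of $\ell$ is correct w.h.p. both in this model and in the model with $\ell=1$.*

### 2.3 Identification with an Arbitrary Diagonalizer

Put $b=2/\sqrt{m+2}$. We first remove the non-orthogonal part of $A$ by operator scaling.

**Algorithm 2.** Input: $C_1,\dots,C_m$ and $\delta>0$.

1. Find $B$ such that the matrices $D_i=BC_iB^\top$ satisfy $\|\sum_iD_i^2-I\|_F\le1/p$.
2. Let $\mathscr E$ be the span of the eigenvectors of $Y\mapsto\sum_iD_iYD_i$ whose eigenvalues exceed $b+\delta$ in modulus.
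3. Return $\mathscr Y=B^\top\mathscr EB$.

**Theorem 2.3.** *Let $m\ge3$ and fix $\delta>0$. W.h.p. the following hold for all nonsingular $A$ simultaneously.*

**(I)** *Step 1 has a solution. Every solution satisfies $\|BA\|+\|(BA)^{-1}\|\le C$ and $\dim\mathscr Y\le C$.*

**(II)** *If $\ell\ge2$, $m\lambda^2>1+2/m$ and $\delta<\delta_0(m,\lambda)$, then $\operatorname{ov}(\mathscr Y)\ge c$. Here $\delta_0(m,\lambda)>0$.*

**Remark 2.** The first-order method of [BFGOWW19] carries out Step 1 in a number of iterations polynomial in $p$ and in the logarithm of the condition number of $A$. The remaining work in both algorithms consists of symmetric eigenproblems of order $p^2$.

## 3 Numerical Illustration

The table gives the signal-to-noise ratio $\lambda/(1-\lambda)$ above which the theorems apply. The values come from the formulas, not from simulation.

| $m$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
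| orthogonal $A$ | 2.41 | 1.37 | 0.81 | 0.46 | 0.111 |
| arbitrary $A$ | – | 2.93 | 1.12 | 0.53 | 0.112 |

The noise may thus carry more energy than the signal once $m\ge5$ for orthogonal $A$, and once $m\ge6$ in general.

## 4 Conclusion

In model (1.1) with an orthogonal diagonalizer, blind identification has a sharp threshold, and a polynomial-time method attains it. For an arbitrary diagonalizer, the critical value of $m\lambda^2$ lies between $1$ and $1+2/m$.

We have not closed this gap, and we have not shown that Algorithm 2 returns $\ell$. The converse is proved for two equal blocks, and particular other partitions may be easier. The case $m\lambda^2=1$ also remains open.

# Appendix

## 5 Preliminary

### 5.1 The Limit Model

Words $u,v,w$ are over $\{1,\dots,m\}$. The reverse of $w$ is $\bar w$, and $x_w=x_{w_1}\cdots x_{w_k}$.

Let $\sigma_0,\sigma_1,\dots$ be the stationary reversible Markov chain with transition matrix $\Gamma_{ab}=\lambda\delta_{ab}+(1-\lambda)\pi_b$. Identify functions on $\{1,\dots,\ell\}$ with combinations of the $P_a$. Then $\Gamma$ equals $1$ on constants and $\lambda$ on $\mathscr X$. Put
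$$\mathcal F=\bigoplus_{k\ge0}(\mathbb R^m)^{\otimes k}\otimes L^2(\sigma_0,\dots,\sigma_k),$$
complexified when needed. In degree $k$ define
$$l_i(w\otimes F)=iw\otimes F(\sigma_1,\dots,\sigma_{k+1}),\qquad r_i(w\otimes F)=wi\otimes F(\sigma_0,\dots,\sigma_k).$$
Let $Q$ project onto degree $0$, and let $J=\Gamma Q$. The Markov property gives
$$\begin{gathered}l_i^*l_j=r_i^*r_j=\delta_{ij},\qquad l_ir_j=r_jl_i,\qquad l_i^*r_j-r_jl_i^*=\delta_{ij}J,\\ \textstyle\sum_il_il_i^*\le1,\qquad \sum_ir_ir_i^*=1-Q.\end{gathered} \tag{5.1}$$

Let $s_i=l_i+l_i^*$, and let $P_a$ act as multiplication by $\mathbf 1(\sigma_0=a)$. We use the following standard facts [Sh96, Sh99].

- The vacuum state $\varphi$ is a faithful trace on the algebra that these operators generate, and $\mathcal F$ is its $L^2$ space.
- Right multiplication by $s_i$ is $r_i+r_i^*$. Right multiplication by $P_a$ is $\mathbf 1(\sigma_k=a)$ in degree $k$.
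- The $s_i$ form a free semicircular family, and for every polynomial $z$,
$$p^{-1}\operatorname{tr}z(M,P)\to\varphi(z(s,P))\quad\text{in probability}. \tag{5.2}$$

Write $\|M\|=\max_i\|M_i\|$. Gaussian concentration gives
$$\mathbb P(\|M\|>x)\le e^{-px^2/C}\quad\text{for }x\ge C. \tag{5.3}$$

The Wick polynomials are defined by $W_\emptyset=1$, $W_j=s_j$ and $W_{ijw}=s_iW_{jw}-\delta_{ij}W_w$. They correspond to the orthonormal vectors $w\otimes1$, whose closed span we call $\mathcal F_0$. For $a\in C^*(s)$, let $\hat a(w)$ be its coefficients in this basis. By [BS98],
$$\Big\|\sum_{|w|=k}f(w)W_w\Big\|\le(k+1)\|f\|_{\ell^2}. \tag{5.4}$$
For a unit $X\in\mathscr X$ we have $\mathbb E X(\sigma_0)X(\sigma_k)=\lambda^k$. Hence
$$\varphi(XaXa^*)=\sum_w\lambda^{|w|}|\hat a(w)|^2. \tag{5.5}$$

We also use the *tensor model* $\mathcal F_0\otimes\mathcal F_0$, with $l_i$ acting on the first factor and $r_i$ on the second. It satisfies (5.1) with $J=0$ and with $Q$ the projection onto the vacuum of the second factor.

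### 5.2 Outlying Eigenvalues

Let $h(L,R)$ be a real self-adjoint polynomial in two families $L_i$ and $R_i$ that commute with each other. It defines three operators:

- $H_p$, where $L_i,R_i$ are left and right multiplication by $M_i$ on $\mathbb R^{p\times p}$;
- $H_\infty$, where $L_i=l_i+l_i^*$ and $R_i=r_i+r_i^*$ on $\mathcal F$;
- $H_\otimes$, given by the same formulas in the tensor model.

By (5.2), (5.3) and polynomial approximation, for polynomials $y,z$ and continuous $g$,
$$\langle y(M,P),g(H_p)z(M,P)\rangle\to\langle y,g(H_\infty)z\rangle\quad\text{in probability}. \tag{5.6}$$

**Lemma 5.1.** *Suppose $H_\otimes\ge c_0$. Then the spectrum of $H_\infty$ below $c_0$ is discrete, and for each $j$,*
$$\min(\mu_j(H_p),c_0)\to\min(\mu_j(H_\infty),c_0)\quad\text{in probability}.$$

*Proof.* Since $\|H_p\|$ is bounded w.h.p., it suffices to prove that $\operatorname{Tr}g(H_p)^2\to\operatorname{Tr}g(H_\infty)^2<\infty$ for all $g\in C_c^\infty(-\infty,c_0)$.

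**Step 1: independent factors.** Define $H_p'$ like $H_p$, but with an independent copy $M'$ acting on the right.

We use [CGV24, Theorem 1.5]. It implies that a polynomial of bounded degree in independent Haar $O(N)$ matrices, with matrix coefficients of dimension $O(N)$, has w.h.p. at most $1+o(1)$ times the norm of its value at free Haar unitaries. Apply this to one tensor factor, and use exactness of the reduced free group $C^*$-algebra for the other, as in [CGV24, Section 1.1.3]. This gives the same upper bound for polynomials in $O_j\otimes I$ and $I\otimes O_j'$, with the minimal tensor norm in the limit.

We pass to $M$ by the coupling of [CM14]. The $N\times N$ blocks of $M_i$ on and above the diagonal are independent multiples of GOE and Ginibre matrices. A Ginibre matrix is $O|G|$, with $O$ Haar and independent of $|G|$. Both a GOE matrix and $|G|$ are orthogonally invariant, and their ordered eigenvalues converge uniformly to a continuous quantile function. Each can therefore be coupled, within $o(1)$ in norm, to $f(O'+O'^\top)$ with $f$ continuous and $O'$ Haar.

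Approximate $f$ by polynomials. The limiting operators have the moments of $s$ under a faithful trace, so they generate a copy of $C^*(s)$. Applying the norm bound to $C-h$ shows that $\mu_1(H_p')\ge c_0-\varepsilon$ w.h.p., for each $\varepsilon>0$.

On the set $\|M\|,\|M'\|\le C$, this eigenvalue is an $O(p^{-1/2})$-Lipschitz function of standard Gaussian coordinates. So the failure probability is exponentially small, and $\mathbb E\operatorname{Tr}g(H_p')\to0$.

**Step 2: boundedly many outliers.** Let $\kappa$ be a large constant. Let $f$ be a polynomial of degree $q\ge1$ with $|f|\le1$ on $[-\kappa,\kappa]$, and put
$$\Delta(1/N)=p^{-2}\,\mathbb E[\operatorname{Tr}f(H_p)-\operatorname{Tr}f(H_p')].$$
The operator $Y\mapsto UYV$ has trace $\operatorname{tr}U\operatorname{tr}V$. Hence $\Delta$ is a combination of covariances of normalized traces of monomials. By Wick's formula it is a polynomial in $1/N$ of degree at most $Cq$. By the Poincaré inequality, $\Delta(0)=\Delta'(0)=0$.

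Outside $[-\kappa,\kappa]$ we have $|f(x)|\le(2|x|/\kappa)^q$. By (5.3), when $N\ge q$, eigenvalues outside this interval contribute at most $e^{-p}$ to each normalized expectation. Thus $|\Delta(1/N)|\le4$ for $N\ge q$.

Let $\eta=1/(C'q^2)$ with $C'$ large. The points $1/N$ have spacing $O(\eta^2)$ in $[0,\eta]$. The Markov brothers' inequality therefore gives first $|\Delta|\le8$ and then $|\Delta''|\le Cq^8$ on $[0,\eta]$. Hence
$$|\Delta(1/N)|\le Cq^8/N^2\quad\text{for all }N\ge q,$$
the range $N<1/\eta$ being immediate.

The Chebyshev coefficients of $g$ on $[-\kappa,\kappa]$ are $O(q^{-10})$. Truncating the expansion at degree $N$ and using Step 1 gives $\mathbb E\operatorname{Tr}g(H_p)=O(1)$. So each compact subset of $(-\infty,c_0)$ contains $O(1)$ eigenvalues of $H_p$ in expectation.

**Step 3: the eigenvectors are close to polynomials.** Let $\psi=g(H_p)$, and let $\partial_j$ run over the standard Gaussian coordinates of $M$. Since $\sum_j(\partial_jM_i)^2=\mathbb EM_i^2$ is bounded,
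$$\sum_j\|(\partial_jH_p)Y\|_2^2\le C(1+\|M\|)^C\|Y\|_2^2.$$
In an eigenbasis of $H_p$, the entries of $\partial_j\psi$ are those of $\partial_jH_p$ times divided differences of $g$. These divided differences are bounded, and they vanish unless one of the two eigenvalues lies in $\operatorname{supp}g$. Step 2 and (5.3) now give $\mathbb E\sum_j\|\partial_j\psi\|_F^2\le C$. Consequently the Hermite truncation $\psi_k$ of $\psi$ at degree $k$ satisfies
$$\mathbb E\|\psi-\psi_k\|_F^2\le C/k,\qquad\mathbb E\|\psi_k\|_F^2\le C.$$

The map $M\mapsto\psi_k$ is a polynomial that is equivariant under $\prod_aO(p_a)$. By the first fundamental theorem of invariant theory, $\psi_k$ is a linear combination, with random coefficients, of the maps
$$Y\mapsto UYV,\qquad Y\mapsto UY^\top V,\qquad Y\mapsto U\operatorname{tr}(VY).$$
Here $U,V$ are monomials $P_{a_0}M_{i_1}P_{a_1}\cdots M_{i_n}P_{a_n}$ with $n\le k$. Let $\Pi$ project onto the span of these monomials, and let $S$ be the part of $\psi_k$ of the first two types. Then $\Pi^\perp\psi_k=\Pi^\perp S$.

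The limiting monomials are linearly independent in $\mathcal F$, because all paths of the chain have positive probability. For the inner product $p^{-2}\operatorname{Tr}$, pairings between the first and second types are $O(1/p)$. By (5.2), the Gram matrix of all maps of these two types therefore has a nonsingular limit. It follows that $\|S\|\le C_k\|S\|_F/p$ w.h.p. Also
$$\|S\|_F\le\|\psi_k\|_F+\sqrt{\operatorname{rank}\Pi}\,\|S\|.$$
So $\|S\|\to0$ in probability. The trace norm of $\psi$ is bounded in probability by Step 2, and hence
$$\|\Pi^\perp\psi\|_F^2=\langle\Pi^\perp\psi,\psi-\psi_k\rangle_F+\langle\Pi^\perp\psi,S\rangle_F\le\|\Pi^\perp\psi\|_F\|\psi-\psi_k\|_F+o(1).$$
Thus $\|\Pi^\perp\psi\|_F^2\le\|\psi-\psi_k\|_F^2+o(1)$ in probability.

By (5.6), $\|\Pi\psi\|_F^2$ converges to the trace of $g(H_\infty)^2$ over the degrees at most $k$. These limits are bounded in $k$ by Step 2. Letting $k\to\infty$ finishes the proof. ∎

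### 5.3 Polynomials of Slowly Growing Degree

**Lemma 5.2.** *Let $z=z_p$ be real polynomials of degree $O(\log\log p)$ whose coefficients are at most $(\log p)^{O(1)}$ in modulus. For every fixed $a$, w.h.p. $\|z(M)\|\le\|z(s)\|+(\log p)^{-a}$.*

*Proof.* We use [BBvH23, Theorem 2.1 and Remark 2.6]. For a self-adjoint Gaussian matrix $X$ of order $d$, with probability at least $1-e^{-x^2}$, the spectrum lies within $C(\sqrt{v\sigma}(\log d)^{3/4}+vx)$ of that of its free model. Here $v^2=\|\operatorname{Cov}X\|$ and $\sigma^2=\|\mathbb E(X-\mathbb EX)^2\|$. The free model replaces the Gaussian coordinates by free semicirculars.

Halving the diagonal variances of $M_i$ makes $\mathbb EM_i^2=I$, and then the free models of the $M_i$ form a free semicircular family. This change moves them by $O(p^{-1/2})$.

Passing to $z^*z$, assume that $z$ is self-adjoint. Write $z(x)=u^\top(1-\sum_iA_i\otimes x_i)^{-1}v$. Here $A_i$ prepends $i$ to words of length less than $\deg z$ and kills those of length $\deg z$, $v$ is the empty word, and $u$ lists the coefficients. The dimension is $(\log p)^{O(1)}$. The pencil
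$$\begin{bmatrix}\zeta&u^\top\\ v&1-\sum_iA_i\otimes x_i\end{bmatrix}$$
has Schur complement $\zeta-z(x)$. For real $\zeta$ with $|\zeta|\ge\|z(s)\|+(\log p)^{-a}$, its inverse at $x=s$ has norm $(\log p)^{O(1)}$.

Apply the quoted theorem to the self-adjoint dilation of the pencil. With probability $1-e^{-\log^2p}$ the error is $p^{-1/4}(\log p)^{O(1)}$, and so $\|(\zeta-z(M))^{-1}\|\le(\log p)^{O(1)}$. Also $\|z(M)\|\le(\log p)^{O(1)}$ w.h.p. by (5.3). A union bound over a grid of $(\log p)^{O(1)}$ values of $\zeta$ excludes all eigenvalues in the stated range. ∎

## 6 Proof

### 6.1 Proof of Theorem 2.1

By orthogonal equivariance we may take $A=I$.

**Step 1: a factorization.** We claim that, in both limit models,
$$H(t)=V^*\big[1-Q+(1-t^2)(Q-mtJ)\big]V,\qquad V=\Big(1-t\sum_ir_il_i^*\Big)\Big(1-t\sum_jr_jl_j\Big). \tag{6.1}$$
Put $T_i=tL_i-r_i^*-t^2r_i$. By (5.1), $r_iL_i=L_ir_i-J$ and $r_i^*L_i=L_ir_i^*+J$. Expanding,
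$$T_i^*T_i=t^2L_i^2+t^2R_i^2-t(1+t^2)L_iR_i+(1-t^2)(tJ+r_ir_i^*-t^2).$$
Summing over $i$ gives
$$H(t)=\sum_iT_i^*T_i+(1-t^2)(Q-mtJ).$$
Next, $l_i^*r_jl_j=l_i^*l_jr_j=\delta_{ij}r_j$. Therefore
$$V=1-\sum_ir_i(tL_i-t^2r_i)=Q-\sum_ir_iT_i.$$
Thus $QV=Q$ and $V^*(1-Q)V=\sum_iT_i^*T_i$, which proves (6.1).

**Step 2: the number of blocks.** By (5.1), $\|\sum_ir_il_i^*\|\le1$, and $m^{-1/2}\sum_jr_jl_j$ is an isometry. So $V$ is invertible for $0\le t\le t_0$. In the tensor model $J=0$, whence
$$H_\otimes(t)\ge(1-t^2)(1-t)^2(1-t\sqrt m)^2\ge c_0>0.$$

On $\mathcal F$, the middle factor of (6.1) equals $(1-t^2)(1-mt)$ on the constants, $(1-t^2)(1-mt\lambda)$ on $\mathscr X$, and $1$ in positive degrees. Since $mt_0\lambda>1$, the law of inertia gives
$$\mu_\ell(H_\infty(t_0))<0<\mu_{\ell+1}(H_\infty(t_0)).$$
Lemma 5.1 proves (I).

**Step 3: the angles.** Let $\ell\ge2$ and $t_*=1/(m\lambda)$. By (6.1), $\mu_\ell(H_\infty(t))$ is positive for $t<t_*$ and negative for $t_*<t\le t_0$. W.h.p. $H_p(t)$ is Lipschitz in $t$ with a bounded constant. So the convergence in Lemma 5.1 is uniform on $[0,t_0]$. Hence $\hat t\to t_*$ and $\hat\lambda\to\lambda$.

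The operator $H_\infty(t_*)$ has one negative eigenvalue. Its kernel is isolated in the spectrum and consists of the vectors
$$Y_X=V^{-1}X=\sum_{k\ge0}t_*^k\Big(\sum_jr_jl_j\Big)^kX,\qquad X\in\mathscr X.$$
The terms have distinct degrees. So $QY_X=X$ and $\langle Y_X,Y_{X'}\rangle=\langle X,X'\rangle/(1-mt_*^2)$.

Take a continuous $g$ that equals $1$ near $0$ and has sufficiently small support. By Lemma 5.1, w.h.p. $g(H_p(\hat t))$ is the projector onto $\mathscr Y$. By (5.6) and $\hat t\to t_*$,
$$\langle X,g(H_p(\hat t))X'\rangle\to(1-mt_*^2)\langle X,X'\rangle\qquad(X,X'\in\mathscr X).$$
Since $mt_*^2=1/(m\lambda^2)$, this proves (II). ∎

### 6.2 Proof of Theorem 2.2

Write $p=2N$ and $X=A\operatorname{diag}(I,-I)A^\top$. Given $X$, the covariance of $C_i$ on symmetric matrices is that of the GOE times $1+\lambda\operatorname{Ad}_X$, where $\operatorname{Ad}_XY=XYX^\top$. For $\ell=1$ the $C_i$ are GOE matrices; denote this law by $\mathbb P_0$. Let $\mathcal L_X$ be the likelihood ratio given $X$, and put $\mathcal L=\mathbb E_X\mathcal L_X$.

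**Step 1: the second moment.** Let $X'$ be an independent copy of $X$. The eigenvalues of $XX'$ are $e^{\pm\mathrm i\theta_j}$, where $\theta_1,\dots,\theta_N\in[0,\pi]$ are twice the principal angles between two random $N$-planes. Their density is proportional to $\prod_{i<j}|\cos\theta_i-\cos\theta_j|$; this is the Jacobi ensemble [Mu82, Section 3.3].

Put $c_k=\sum_j\cos k\theta_j$. On symmetric matrices, $\operatorname{Ad}_W$ has trace $((\operatorname{tr}W)^2+\operatorname{tr}W^2)/2$. A Gaussian integral gives
$$\mathbb E_0\mathcal L_X\mathcal L_{X'}=\det(1-\lambda^2\operatorname{Ad}_{XX'})^{-m/2}=\exp\sum_{k\ge1}\frac{m\lambda^{2k}}k\Big(c_k^2+\frac{c_{2k}}2\Big).$$
Set $\alpha_k=m\lambda^{2k}+\varepsilon\lambda^k$, with $\varepsilon>0$ so small that $\alpha_1<1$. Note that $\alpha_k\le\alpha_1\lambda^{k-1}$. Since $mc_{2k}\le\varepsilon c_{2k}^2+m^2/(4\varepsilon)$,
$$\mathbb E_0\mathcal L_X\mathcal L_{X'}\le Ce^{\Psi-\varepsilon\lambda c_1^2},\qquad\Psi=\sum_k\alpha_kc_k^2/k. \tag{6.2}$$
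We show that $\mathbb Ee^\Psi\le C$. For $x\in[0,1]$, let $\mathbb E^{x}$ denote expectation for the angles tilted by $e^{x\Psi}$. Then $\log\mathbb Ee^\Psi=\int_0^1\mathbb E^x\Psi\,dx$.

**Step 2: a rough bound.** Let $r=1-1/N$. Apply $|1-e^{\mathrm ia}|\le r^{-1/2}|1-re^{\mathrm ia}|$ with $a=\theta_i\pm\theta_j$ and expand the logarithms. This gives
$$\prod_{i<j}|2\cos\theta_i-2\cos\theta_j|\le\exp\Big(CN\log N-\sum_kr^kc_k^2/k\Big).$$
For independent uniform angles the logarithm of the left side has mean zero. By Jensen's inequality and $\Psi\ge0$, the tilted normalizing constant is at least $1$.

For large $N$ there is a constant $\alpha'<1$ with $\alpha_k\le\alpha'r^k$ for all $k$. The tilted density is therefore at most
$$\exp\Big(CN\log N-(1-\alpha')\sum_kr^kc_k^2/k\Big).$$
The inequality $|c_k|>N^{2/3}\sqrt k$ forces $k\le N^{2/3}$, hence $r^k\ge1/2$. So, outside an event of tilted probability $e^{-cN^{4/3}}$, we have $|c_k|\le N^{2/3}\sqrt k$ for all $k\ge1$.

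**Step 3: loop equations.** Integrate by parts along $\mathsf v=\sum_j\sin(k\theta_j)\partial_{\theta_j}$, with test function $c_k$. There are no boundary terms, and $\operatorname{div}\mathsf v=kc_k$. The divided difference of $-\sin\theta\sin k\theta$ as a function of $\cos\theta$ is
$$\cos k\theta+\cos k\theta'+2\sum_{0<j<k}\cos j\theta\,\cos(k-j)\theta'.$$
Therefore
$$\mathsf v\log\prod_{i<j}|\cos\theta_i-\cos\theta_j|=Nc_k+\sum_{0<j<k}c_jc_{k-j}+O(kN).$$
Moreover $|\mathsf vc_k|\le kN$ and
$$\mathsf v\Psi=-\sum_n\alpha_nc_n(c_{|k-n|}-c_{k+n}),\qquad c_0=N.$$
The leading term of the resulting identity is $N(1-x\alpha_k)\mathbb E^xc_k^2$.

Put $u_k=(1+\mathbb E^xc_k^2)^{1/2}$. In each cubic term, bound one factor by Step 2 and the other two by Cauchy–Schwarz. The exceptional event contributes $O(k)$. Dividing by $Nu_k$,
$$(1-\alpha_1)u_k\le Ck+N^{-1/3}\Big(\sum_{0<j<k}\sqrt{k-j}\,u_j+2\sum_n\alpha_n\sqrt{k+n}\,u_n\Big).$$
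The sum $U=\sum_k\lambda^{k/3}u_k$ is finite, since $u_k\le N+1$. It satisfies $(1-\alpha_1)U\le C+CN^{-1/3}U$, so it is bounded. Hence $u_k\le C\lambda^{-k/3}$, which gives $\mathbb E^x\Psi\le C$ and $\mathbb Ee^\Psi\le C$.

**Step 4: conclusion.** By (6.2), $\mathbb E_0\mathcal L^2\le C$. So $\mathbb P(\hat\ell=2)\le C\,\mathbb P_0(\hat\ell=2)^{1/2}$ for any estimator $\hat\ell$. This proves (II).

For (I), let $X$ be the truth and let $X'$ now be a sample from the posterior. For any $\eta>0$ we have $\mathbb P(\mathcal L<\eta)\le\eta$. Since $\langle X,X'\rangle=c_1/N$, (6.2) gives
$$\mathbb P(|\langle X,X'\rangle|>\delta)\le\eta+C\eta^{-1}e^{-\varepsilon\lambda\delta^2N^2}.$$
Thus $\mathbb E\langle X,X'\rangle^2\to0$. For a unit matrix $Y$ computed from the data $\mathcal C$,
$$\mathbb E[\langle Y,X\rangle^2\mid\mathcal C]\le\big\|\mathbb E[X\otimes X\mid\mathcal C]\big\|_2=\mathbb E[\langle X,X'\rangle^2\mid\mathcal C]^{1/2}.$$
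Summing over an orthonormal basis of $\mathscr Y$ proves (I). ∎

### 6.3 Proof of Theorem 2.3

For a tuple $z$, write $\Phi_z(Y)=\sum_jz_jYz_j$. We solve the scaling problem in the limit, transfer the solution to finite $p$, and then find the signal outside $[-b,b]$.

**Step 1: planar tensors.** A tensor of order $k$ is a function $f$ on words of length $k$. Its *contractions* are the tensors $uv\mapsto\sum_jf(ujjv)$, one for each position. Call $f$ *planar* if it is a combination of indicators of non-crossing pairings. Contractions preserve planarity.

Call $f$ *harmonic* if all its contractions vanish. The harmonic tensors of order $k$ form a space $\mathcal H_k$ of dimension $d_k$, where $d_0=1$, $d_1=m$ and $d_{k+1}=md_k-d_{k-1}$ [Ba96].

A non-crossing pairing that has a pair inside an interval has an adjacent pair inside it. This gives two facts.

- **(P1)** A planar harmonic tensor of positive order is zero.
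- **(P2)** Let $f$ be planar, $\xi\in\mathcal H_k$ and $\xi'\in\mathcal H_n$. Then $\sum_{w,v}\xi(w)\xi'(v)f(w\bar v)$ vanishes if $k\ne n$, and is a fixed multiple of $\langle\xi,\xi'\rangle$ if $k=n$.

Let $\mathcal P$ be the closed span of the elements $\sum_wf(w)s_w$ with $f$ planar. It is a $C^*$-algebra, and it contains $\sum_wf(w)W_w$ for planar $f$. Semicircular moments are planar. Hence, for $a_0,\dots,a_k\in\mathcal P$, the tensor
$$w\bar v\mapsto\varphi(a_0s_{w_1}a_1\cdots s_{w_k}a_kW_{\bar v})$$
is planar.

Let $(u_{ij})$ generate the free orthogonal quantum group $O_m^+$, with Haar trace $\omega$. Put $x_j=u_{1j}$ and $\omega(w)=\omega(x_w)$. The $x_j$ are self-adjoint and $\sum_jx_j^2=1$. We use two results from [BCZ09]. First, the Weingarten formula reads
$$\omega(u_{v_1w_1}\cdots u_{v_kw_k})=\sum_{\pi,\pi'}\delta_\pi(v)\delta_{\pi'}(w)\mathsf G^{-1}(\pi,\pi'),$$
where $\mathsf G$ is the Gram matrix of the non-crossing indicators $\delta_\pi$. Second, the law of $u_{11}$ has support $[-b,b]$. It follows that $w\mapsto\omega(w)$ is real and planar, and that
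$$\sum_{|w|=k}\omega(w)^2=\omega(u_{11}^k)\le b^k.$$

**Step 2: the scaling in the limit.** Define
$$K=\frac{K_0}{\sqrt{m-2}},\qquad K_0=\sum_w\mathrm i^{|w|}\omega(w)W_w. \tag{6.3}$$
Only even lengths occur. Since $b<1$, the series converges exponentially in norm by (5.4). Its sum is a self-adjoint element of $\mathcal P$. We claim that
$$K\ge0,\qquad K\Phi_s(K)=1. \tag{6.4}$$

*Positivity.* The operator $T=\sum_js_j\otimes x_j$ is an isometry plus its adjoint, so $\|T\|\le2$. The Wick recursion gives $\sum_{|w|=k}W_w\otimes x_w=U_k(T/2)$, where $U_k$ is the Chebyshev polynomial of the second kind. For $0<r<1$, therefore,
$$\sum_w(\mathrm ir)^{|w|}\omega(w)W_w=(\mathrm{id}\otimes\omega)\big[(1-r^2-\mathrm irT)^{-1}\big].$$
The left side is self-adjoint and the right side has nonnegative real part. Letting $r\to1$ gives $K_0\ge0$.

*The equation.* Let $\mathsf D$ be the derivation with $\mathsf Ds_j=1\otimes s_j$, for the bimodule action $a(y\otimes z)a'=ay\otimes za'$. Induction gives $\mathsf DW_w=\sum_{w=ujv}W_u\otimes s_jW_v$. So the coefficient of $W_u\otimes W_v$ in $\mathsf Da$ is
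$$\mathbf 1(v\ne\emptyset)\,\hat a(uv)+\sum_j\hat a(ujjv). \tag{6.5}$$
Extend $\mathsf D$ to norm limits of polynomials $a_n$ for which $\mathsf Da_n$ converges in $L^2$. By (6.5) the extension is well defined, and both (6.5) and the Leibniz rule persist. On Wick polynomials of degree $k$, the $L^2$ norm of $\mathsf D$ is at most $k(1+\sqrt m)$. So $K_0$ is in the domain.

Since $\sum_j\omega(ujjv)=\omega(uv)$, formula (6.5) gives
$$\mathsf DK_0=-K_0\otimes1,\qquad\text{and hence}\qquad\mathsf D(K_0s_j)=0. \tag{6.6}$$
Thus $\mathsf D$ kills $\Theta=\sum_jK_0s_jK_0s_j\in\mathcal P$. By (6.5) and induction on $k\ge1$, the degree-$k$ coefficients of $\Theta$ are harmonic, and so they vanish by (P1). Hence $\Theta$ is the scalar $\sum_j\langle s_jK_0,K_0s_j\rangle$.

To compute it, let $n_0=\|K_0\|_2^2$. The coefficients $\hat K_0$ are cyclically invariant, and $\sum_j\hat K_0(juj)=-\hat K_0(u)$. Therefore
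$$\sum_j\langle l_jK_0,r_jK_0\rangle=m+n_0-1,\qquad\sum_j\langle l_j^*K_0,r_j^*K_0\rangle=n_0-1,$$
$$\sum_j\langle l_jK_0,r_j^*K_0\rangle=\sum_j\langle l_j^*K_0,r_jK_0\rangle=-n_0.$$
The total is $m-2$, which proves (6.4). Taking adjoints in (6.4) shows that $K$ is invertible.

Put $y_j=K^{1/2}s_jK^{1/2}$, so that $\sum_jy_j^2=1$. The moments of $y$ and of $x$ are planar and obey the same contraction rule. By (P1) and induction they coincide. In the tensor model, the $k$th moment of $\Phi_y$ under the faithful product trace is thus $\sum_{|w|=k}\omega(w)^2=\omega(u_{11}^k)$. Hence $\|\Phi_y\|=b$ there.

Apply Lemma 5.1 to $\pm\Phi_z$, for polynomials $z_j$ close to $y_j$. It shows that the essential spectrum of $\Phi_y$ on $\mathcal F$ lies in $[-b,b]$.

**Step 3: a gap at $-1$.** On $\mathcal F$ we have $2\langle Y,(1+\Phi_y)Y\rangle=\sum_j\|y_jY+Yy_j\|_2^2$. Suppose that this vanishes. Then
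$$s_ja=a's_j\quad\text{for all }j,\qquad a=K^{1/2}YK^{-1/2},\quad a'=-K^{-1/2}YK^{1/2}.$$
In degree $k+1$ this reads
$$l_ja_k-r_ja_k'=r_j^*a'_{k+2}-l_j^*a_{k+2}.$$
Put $n_k=\|a_k\|_2^2+\|a_k'\|_2^2$, and sum the squared norms over $j$. For $k\ge1$, (5.1) shows that the left side gives at least $(m-1)n_k$ and the right side at most $2n_{k+2}$.

Since $m\ge3$ and $\sum_kn_k<\infty$, all $n_k$ with $k\ge1$ vanish. The equation for $k=0$ then says $a_0(\sigma_1)=a_0'(\sigma_0)$, so $a=a'$ is a scalar. But then $Y=a$ and $a'=-a$, which forces $Y=0$. Consequently $\Phi_y\ge-1+3\gamma$ for some $\gamma\in(0,(1-b)/3)$.

**Step 4: the scaling for finite $p$.** Write $Z\Rightarrow z$ if, for every $\varepsilon>0$, some real polynomial $f$ satisfies $\|f(s)-z\|<\varepsilon$ and w.h.p. $\|f(M)-Z\|<\varepsilon$. By Lemma 5.2 and polynomial approximation, this relation respects sums, products and continuous functional calculus.

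Let $K_q$ be the truncation of $K$ at degree $q=\lceil C\log\log p\rceil$, where $C$ is chosen so that $\|K-K_q\|\le\log^{-3}p$. Lemma 5.2 gives $K_q(M)\Rightarrow K$. It also gives, w.h.p.,
$$c\le K_q(M)\le C,\qquad \|K_q(M)\Phi_M(K_q(M))-I\|\le C\log^{-3}p.$$
Put $G=K_q(M)^{1/2}$ and $Z_j=GM_jG$. Then $Z_j\Rightarrow y_j$, and $\sum_jZ_j^2=I+e$ with $\|e\|\le C\log^{-3}p$. By Step 3, Lemma 5.1 and Weyl's inequality, $\Phi_Z\ge-1+2\gamma$ w.h.p.

Expand $(1+\Phi_Z)^{-1}=\frac12\sum_k((1-\Phi_Z)/2)^k$. As a map on matrices with the operator norm, the $k$th power has norm at most
$$\min\{(1+\|e\|)^k,\ \sqrt p\,(1-\gamma)^k\}.$$
So $(1+\Phi_Z)^{-1}$ has norm $O(\log p)$ on that space. The map
$$R\mapsto(1+\Phi_Z)^{-1}\big(-e+R^2(I+R)^{-1}\big)$$
is then a contraction of the ball $\|R\|\le C\log^{-2}p$ of symmetric matrices. Its fixed point satisfies $\Phi_Z(I+R)=(I+R)^{-1}$.

Replace $G$ by $(I+R)^{1/2}G$ and set $Z_j=GM_jG^\top$. Now $\sum_jZ_j^2=I$ exactly, $G\Rightarrow K^{1/2}$, and $1+\Phi_Z\ge\gamma$. In particular $B=GA^{-1}$ solves Step 1 of Algorithm 2.

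Let $B$ be any solution of that step. It is invertible, so $BA=Oe^{\Delta/2}G$ with $O$ orthogonal and $\Delta$ symmetric. Consider
$$f(x)=\tfrac12\sum_j\operatorname{tr}(e^{x\Delta}Z_je^{x\Delta}Z_j)-x\operatorname{tr}\Delta.$$
We have $f'(0)=0$ and $f'(1)\le\|\Delta\|_F/p$. Diagonalizing $\Delta$ shows that
$$f''(x)\ge e^{-2x\|\Delta\|_F}f''(0)\ge\gamma e^{-2x\|\Delta\|_F}\|\Delta\|_F^2.$$
Integration gives $\|\Delta\|_F=O(1/p)$.

Thus $BA=OF$ with $F\Rightarrow K^{1/2}$, uniformly in $A$ and $B$. Also $O^\top D_jO=FM_jF^\top\Rightarrow y_j$. By Lemma 5.1 and Weyl's inequality, w.h.p. $\Phi_D$ has boundedly many eigenvalues outside $[-b-\delta,b+\delta]$. This proves (I).

**Step 5: a random walk.** Let $\mathcal A_k$ consist of the elements $y_\xi=\sum_w\xi(w)y_w$ with $\xi\in\mathcal H_k$. Since $\sum_jy_j^2=1$, the spaces $\mathcal A_0,\dots,\mathcal A_k$ span the polynomials in $y$ of degree at most $k$. By (P2) they are orthogonal, and $\|y_\xi\|_2^2=\nu_k\|\xi\|^2$ on $\mathcal H_k$. Each $\nu_k$ is positive, since otherwise the algebra would be finite-dimensional, whereas $y_1$ has spectrum $[-b,b]$.

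By degree, parity and self-adjointness, $y_j\mathcal A_k\subset\mathcal A_{k-1}\oplus\mathcal A_{k+1}$. Let $\Pi_k$ project onto $\mathcal A_k$, and put $\beta_0=0$ and $\beta_k=\nu_k/\nu_{k-1}$. For $\xi\in\mathcal H_k$ and $\xi'\in\mathcal H_{k-1}$,
$$\langle y_jy_\xi,y_{\xi'}\rangle=\nu_k\langle\xi(j\,\cdot),\xi'\rangle,$$
so $\Pi_{k-1}y_jy_\xi=\beta_ky_{\xi(j\,\cdot)}$. Together with $\sum_jy_j^2=1$, this gives for $a\in\mathcal A_k$
$$\sum_j\|\Pi_{k-1}y_ja\|_2^2=\beta_k\|a\|_2^2,\qquad\sum_j\|\Pi_{k+1}y_ja\|_2^2=(1-\beta_k)\|a\|_2^2.$$
Computing $\sum_j\|\Pi_{k+1}y_j\Pi_k\|_F^2$ in two ways yields $\beta_{k+1}d_{k+1}=(1-\beta_k)d_k$. Moreover $\Pi_{k-1}\sum_jy_j\Pi_ky_j\Pi_{k+1}=\Pi_{k-1}\sum_jy_j^2\Pi_{k+1}=0$. Hence
$$\sum_jy_j\frac{\Pi_k}{d_k}y_j=(1-\beta_k)\frac{\Pi_{k+1}}{d_{k+1}}+\beta_k\frac{\Pi_{k-1}}{d_{k-1}}. \tag{6.7}$$
Let $\rho>2$ solve $\rho+\rho^{-1}=m$. Then $d_k/d_{k+1}$ increases to $1/\rho$. So $\beta_k\le1/\rho$ and $\beta_k\to1/(\rho+1)$.

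Define $S_k(Y)=d_k^{-1}\sum_eeYe^*$, summed over an orthonormal basis of $\mathcal A_k$. Sending the rank-one operator $\langle a',\cdot\rangle a$ to the map $Y\mapsto aYa'^*$ turns (6.7) into
$$\Phi_yS_k=(1-\beta_k)S_{k+1}+\beta_kS_{k-1}.$$
So $S_k=q_k(\Phi_y)$ for polynomials $q_k$. The limiting recursion is $(\rho+1)\mu q_k=\rho q_{k+1}+q_{k-1}$. For $|\mu|\le2\sqrt\rho/(\rho+1)=b$, both of its characteristic roots have modulus $\rho^{-1/2}$. The transfer matrices converge uniformly in $\mu$, so
$$\sup_{|\mu|\le b}|q_k(\mu)|\le\rho^{-k/2+o(k)}. \tag{6.8}$$

Consider the walk on $\{0,1,\dots\}$ that starts at $0$ and steps down from $k$ with probability $\beta_k$, and otherwise up. Let $p_n(k)$ be its law at time $n$. Iterating (6.7) gives $\sum_{|v|=n}\|\Pi_ky_v\|_2^2=p_n(k)$. Put $\mathcal G_\lambda(k)=\sum_n\lambda^np_n(k)$. Since $\beta_k\le1/\rho<1/2$, the expected number of visits $\mathcal G_1(k)$ is bounded in $k$.

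Let $\theta_k$ be the expectation of $\lambda$ raised to the passage time from $k$ to $k+1$. Then
$$\mathcal G_\lambda(k)\ge\theta_0\cdots\theta_{k-1},\qquad\theta_k=\lambda(1-\beta_k+\beta_k\theta_{k-1}\theta_k).$$
So $\theta=\liminf_k\theta_k$ satisfies $\chi(\theta)\le0$, where $\chi(x)=\lambda(\rho+x^2)-(\rho+1)x$. The function $\chi$ decreases on $[0,1]$, and
$$\chi(\rho^{-1/2})=m\lambda-\sqrt{m+2}>0$$
by the hypothesis of (II). Therefore
$$\liminf_k\mathcal G_\lambda(k)^{1/k}\ge\theta>\rho^{-1/2}. \tag{6.9}$$

**Step 6: the signal leaves $[-b,b]$.** Put $\Lambda(a)=K^{1/2}aK^{1/2}$. Then $\Lambda(y_w)=Ks_{w_1}\cdots Ks_{w_k}K$. By (6.6), $\mathsf D\Lambda(a)=-\Lambda(a)\otimes1$ for every polynomial $a$ in $y$.

Fix $a\in\mathcal A_k$. By (6.5), the function $f(v)=\mathrm i^{-|v|}\widehat{\Lambda(a)}(v)$ satisfies $\sum_jf(ujjv)=f(uv)$. The function $v\mapsto\langle y_v,a\rangle$ satisfies the same rule. Such a function is determined by its pairings with harmonic tensors, and (P2) applies to both. Hence there is a scalar $\gamma_k$ such that
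$$\widehat{\Lambda(a)}(v)=\gamma_k\,\mathrm i^{|v|}\langle y_v,a\rangle\qquad\text{for all }a\in\mathcal A_k\text{ and all }v.$$
Summing over an orthonormal basis of $\mathcal A_k$,
$$|\gamma_k|^2\mathcal G_1(k)=\sum_e\|\Lambda(e)\|_2^2\ge d_k\|K^{-1}\|^{-2}.$$
So $|\gamma_k|^2\ge c\,d_k$.

For a unit $X\in\mathscr X$, put $v_X=K^{1/2}XK^{1/2}$. By (5.5),
$$\langle v_X,q_k(\Phi_y)v_X\rangle=\frac1{d_k}\sum_e\varphi\big(X\Lambda(e)X\Lambda(e)^*\big)=\frac{|\gamma_k|^2}{d_k}\,\mathcal G_\lambda(k)\ge c\,\mathcal G_\lambda(k).$$
These numbers depend only on $m$ and $\lambda$, and so does the spectral measure of $v_X$. By (6.8) and (6.9), that measure is not supported in $[-b,b]$. Choose $\delta_0>0$ so that it has positive mass on $|\mu|>b+2\delta_0$.

Finally, let $Y$ be the projection of $FXF^\top$ onto $O^\top\mathscr EO$. By (5.6) and Step 4, the spectral measure of $FXF^\top$ converges to that of $v_X$. The convergence is uniform in $X$, because $\dim\mathscr X$ is fixed. So $\|Y\|_2\ge c$ w.h.p. The matrix $F^\top YF$ belongs to $A^\top\mathscr YA$, and
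$$\frac{\langle F^\top YF,X\rangle}{\|F^\top YF\|_2}=\frac{\|Y\|_2^2}{\|F^\top YF\|_2}\ge\frac{\|Y\|_2}{\|F\|^2}\ge c.$$
This proves (II). ∎
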